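# Convergence rates for solving continuous set covering problems by adaptive discretization and smoothing

Claude

*Autonomous unpublished manuscript*

### With worst-case instances and an error bound for stationary iterates

**Abstract**

Krieg, Seidel, Schwientek and Küfer solve continuous set covering problems by adaptive discretization and entropic smoothing. They bound the distance from an iterate to the limit by two approximation errors, but do not obtain a rate in the iteration number $k$. We prove such a rate under their assumptions: the constraint has a descent direction, the limit is a local minimizer of order $p$, and the iterates are local minimizers with a common radius of attraction. For $n$ variables and a covered set in $\mathbb R^m$, the best recent iterate has error $O(k^{-1/\kappa})$ plus the smoothing term, where $\kappa=\min\{pm,(p-1)(n-1)\}$. For tame constraint functions, for example semialgebraic or analytic ones, this improves to $\kappa=(p-1)\min\{m,n-1\}$. If $\kappa=0$, the decay is geometric. Both exponents are optimal in the worst case. For tame problems with twice continuously differentiable constraint functions, we also remove the common radius of attraction. We prove a local error bound for approximate KKT points with bounded multipliers, and show that its additional discretization term cannot be omitted.

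**Keywords** Semi-infinite programming · Continuous set covering · Adaptive discretization · Entropic smoothing · Rate of convergence · O-minimal structures

## 1 Introduction

In a continuous set covering problem (CSCP), a compact set $Y\subset\mathbb R^m$ has to be covered at least cost by $N$ compact sets

$$P_i(x)=\{y\in\mathbb R^m \mid g_{ij}(x,y)\le0,\ j=1,\dots,q_i\},\qquad i=1,\dots,N.$$

The design vector $x$ ranges over a compact set $X\subset\mathbb R^n$, the cost $f$ is continuous, and the functions $g_{ij}$ are continuously differentiable. The problem is equivalent to the semi-infinite program (SIP)

$$\min_{x\in X}f(x)\quad\text{s.t.}\quad g(x,y):=\min_{1\le i\le N}\max_{1\le j\le q_i}g_{ij}(x,y)\le0\quad\forall y\in Y.\tag{1}$$

Krieg et al. (2022) solve (1) by combining the adaptive discretization of Blankenship and Falk (1976) with entropic smoothing of $g$. Their main estimate (Theorem 3), which builds on Still (2001), is

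$$\|x^k-x^*\|\le c\,(\tau_k+\delta_k)^{1/p}.\tag{2}$$

Here the limit $x^*$ is a local minimizer of order $p$, and $\tau_k$ and $\delta_k$ are the smoothing and discretization errors. This leaves two questions open. First, the user controls $\tau_k$ but not $\delta_k$, and the authors point out that (2) is therefore not a rate. Second, (2) requires local minimizers with a common radius of attraction. Schwientek et al. (2020) showed that estimates of this type can fail otherwise, yet a local solver does not certify such a radius.

On the first question, packing arguments in $X$ and in $Y$ show that violation $\varepsilon$ is reached within $O(\varepsilon^{-\min\{m,n\}})$ steps; see Mutapcic and Boyd (2009) and the arguments for Theorems 5 and 6 of Turan et al. (2023). With (2), this gives the order $k^{-1/(p\min\{m,n\})}$ for the best iterate. The faster rates known to us need structure that (1) lacks. Oustry and Cerulli (2023) treat convex problems, and Flinth et al. (2021) treat nondegenerate total variation minimization. Seidel and Küfer (2020) obtain quadratic convergence for a modified method, assuming smooth constraints and the Reduction Ansatz.

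Theorem 1 of this article improves the order to $k^{-1/\kappa}$ without changing the algorithm. Apart from the smoothing term, the comparison is as follows.

| | $\kappa$ | $p=1$ | $p=2,\ m=2,\ n\ge5$ |
|---|---|---|---|
| (2) with known packing bounds | $p\min\{m,n\}$ | $k^{-1/\min\{m,n\}}$ | $k^{-1/4}$ |
| Theorem 1, assumptions of (2) | $\min\{pm,(p-1)(n-1)\}$ | geometric | $k^{-1/4}$ |
| Theorem 1, $g_{ij}$ also tame | $(p-1)\min\{m,n-1\}$ | geometric | $k^{-1/2}$ |

Proposition 1 shows that both new exponents are optimal. Tame functions include all semialgebraic and all real-analytic functions. No nondegeneracy of the lower level problem is needed.

On the second question, Polak and Royset (2003) use adaptive smoothing to find stationary points of min-max-min problems. Bigi and Tomassini (2026) show that stationarity of discretized problems passes to the limit if the multipliers are bounded. They assume that $g(\cdot,y)$ is Clarke regular, which a minimum of smooth functions generally is not. For tame problems with $C^2$ functions $g_{ij}$, Theorem 2 extends (2) to all approximate KKT points near $x^*$ with bounded multipliers. The price is one further discretization term, which Example 1 shows to be necessary.

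Section 2 introduces the approximating problems and proves a covering lemma for tame data. Section 3 contains the algorithm and both theorems. Section 4 gives the worst-case examples, and Sect. 5 concludes.

## 2 Setting: CSCP as SIP

We write

$$\varphi(x):=\max_{y\in Y}g(x,y),\qquad \varphi_+:=\max\{\varphi,0\},\qquad M:=\{x\in X\mid\varphi(x)\le0\}.$$

Norms are Euclidean, and $\mathcal B(x,r)$ is a closed ball. Fix bounded open boxes $\Omega\supset X$ and $Q\supset Y$, and a bound $L>0$ for all $\|\nabla g_{ij}\|$ on $\Omega\times Q$. Then $g$ is $L$-Lipschitz on $\Omega\times Q$, and so is $\varphi$ on $\Omega$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Approximating problems

For $s\le-1$ and $t\ge1$, the double entropic smoothing (Tsoukalas et al. 2009; Krieg et al. 2022) is

$$g^{s,t}:=\frac1s\ln\Big(\frac1N\sum_{i=1}^N\exp(s\,g_i^t)\Big),\qquad g_i^t:=\frac1t\ln\sum_{j=1}^{q_i}\exp(t\,g_{ij}).$$

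With $\bar q:=\max_iq_i$, put

$$a:=1/|s|,\qquad b:=1/t,\qquad e:=a\ln N+b\ln\bar q,\qquad \omega:=|s|+t.$$

The shifted smoothing is $g^{s,t}-e$. We fix either variant and denote it by $G=G^{s,t}$. For a finite set $\dot Y\subset Y$, the approximating problem is

$$\mathrm P(s,t,\dot Y):\qquad\min_{x\in X}f(x)\quad\text{s.t.}\quad G(x,y)\le0\quad\forall y\in\dot Y.$$

The discretization error of a point $x$ is $\delta^{s,t}(x):=\max\{0,\max_{y\in Y}G(x,y)\}$. The following properties are proved in Appendix A.

**Lemma 1** *On $\Omega\times Q$ the following statements hold.*

1. *$|G-g|\le e$.*
2. *$|\partial G/\partial a|\le\ln N$ and $|\partial G/\partial b|\le\ln\bar q$. For the shifted smoothing, both derivatives are nonpositive.*
3. *$\|\nabla G\|\le L$. If all $g_{ij}$ are $C^2$, then $\|\nabla^2G\|\le L_2\,\omega$ with $L_2>0$ independent of $s,t$.*

### 2.2 Tame data

We call a set or function *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ (van den Dries and Miller 1994). For $f$ and $g_{ij}$, this refers to their restrictions to $\Omega$ and $\Omega\times Q$. Semialgebraic functions, functions analytic near the closure of these boxes, $\exp$, $\ln$ and real powers are tame. So is everything defined from tame objects by a first-order formula.

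We use three known facts. The first two can be found in van den Dries (1998). The third is the Yomdin–Gromov theorem in the form of Pila and Wilkie (2006); see also Bhardwaj and van den Dries (2022, Corollary 7.2).

- **Choice.** A tame family of nonempty sets has a tame selection.
- **Monotonicity.** A tame function $(0,\theta_0)\to\mathbb R$ is monotone and $C^2$ on some interval $(0,\theta_1)$.
- **Parametrization.** Consider a tame family of $m$-dimensional subsets of a fixed bounded box. There is a constant $C$ such that each member is the union of the images of at most $C$ maps of class $C^1$ on $(0,1)^m$, whose first partial derivatives are bounded by $C$.

Lipschitz continuity splits $Q$ into $O(\varepsilon^{-m})$ sets on which the constraints $g(\cdot,y)$ agree up to $\varepsilon$. For tame data, far fewer sets are needed if the constraints are compared only on a small ball.

**Lemma 2** *Let the $g_{ij}$ be tame and $\mathcal B(x^*,R_0)\subset\Omega$. There is a constant $C$ such that, for all $0<\varepsilon\le R\le R_0$, the box $Q$ is a union of at most $C(R/\varepsilon)^m$ sets with the following property. If $y,y'$ lie in the same set, then no $x\in\mathcal B(x^*,R)$ satisfies*

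$$g(x,y)\le\varepsilon/4\quad\text{and}\quad g(x,y')>3\varepsilon/4.$$

**Proof** We reparametrize $Q$ so that the rescaled constraints become Lipschitz in the parameter, uniformly in $R$. Following a point at which a derivative is largest is an idea from the proof of the parametrization theorem (Gromov 1987; Pila and Wilkie 2006). We combine it with a barycentric spanner (Awerbuch and Kleinberg 2008).

1. *Rescaling.* Let $\sigma(z):=z/\sqrt{1+z^2}$. For $\|u\|\le1$ and $y\in Q$, put
$$h_{ij}(u,y):=\sigma\big(g_{ij}(x^*+Ru,y)/R\big).$$
Then $|h_{ij}|\le1$ and $\|\nabla_uh_{ij}\|\le L$. Since $\sigma$ is increasing,
$$h(u,y):=\min_i\max_jh_{ij}(u,y)=\sigma\big(g(x^*+Ru,y)/R\big).$$

2. *Reduction to $m$ points.* Fix $R$ and $y$. The vectors $\nabla_yh_{ij}(u,y)$, for all $i,j$ and $\|u\|\le1$, form a compact set. Among them, choose a basis of their span whose determinant in that span has maximal absolute value. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis. Hence there are $u_1,\dots,u_m$ in the unit ball, not necessarily distinct, such that
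$$|\nabla_yh_{ij}(u,y)^T\zeta|\le\sum_{l=1}^m\max_{i',j'}|\nabla_yh_{i'j'}(u_l,y)^T\zeta|\tag{3}$$
for all $i,j$, all $\|u\|\le1$ and all $\zeta\in\mathbb R^m$. (If the span is $\{0\}$, any points will do.) This is a first-order condition, so the $u_l=u_l(R,y)$ can be chosen as tame functions.

3. *Parametrization.* The graphs of the maps
$$Q\ni y\mapsto\big(u_l(R,y),\ h_{ij}(u_l(R,y),y)\big)_{l,i,j},\qquad0<R\le R_0,$$
form a tame family of $m$-dimensional sets in a fixed box. Apply the parametrization theorem and consider one of the resulting maps. Denote its $y$-component by $\psi(w)$ and its $u_l$-component by $u_l(w)$. For any partial derivative $\partial$ in $w$, the chain rule gives
$$\nabla_yh_{ij}(u_l,\psi)^T\partial\psi=\partial\big[h_{ij}(u_l,\psi)\big]-\nabla_uh_{ij}(u_l,\psi)^T\partial u_l.$$
The right-hand side is bounded independently of $R$. By (3), the function $w\mapsto h_{ij}(u,\psi(w))$ is therefore Lipschitz for each fixed $u$, with a constant independent of $u$ and $R$. The same holds for $h$.

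4. *Subdivision.* Split $(0,1)^m$ into at most $C(R/\varepsilon)^m$ cubes, on each of which every function $h(u,\psi(\cdot))$ varies by at most $\varepsilon/(6R)$. Since $\sigma'>1/3$ on $[0,1]$, we have
$$\sigma\Big(\frac{3\varepsilon}{4R}\Big)-\sigma\Big(\frac{\varepsilon}{4R}\Big)>\frac{\varepsilon}{6R}.$$
The images of the cubes under the boundedly many maps $\psi$ are thus the required sets. □

## 3 The adaptive discretization and smoothing algorithm

We abbreviate $\mathrm P_k:=\mathrm P(s_k,t_k,\dot Y_k)$. The quantities $G_k,e_k,\omega_k$ belong to $(s_k,t_k)$, and $\delta_k:=\delta^{s_k,t_k}(x^k)$. The smoothing error in (2) satisfies $\tau_k\le e_k$.

**Algorithm 1** (after Krieg et al. 2022)

**input:** a nonempty finite set $\dot Y_0\subset Y$, and $s_0\le-1$, $t_0\ge1$

**for** $k=0,1,\dots$ **do**

1. compute a solution $x^k$ of $\mathrm P_k$
2. compute a global maximizer $y^k\in Y$ of $g(x^k,\cdot)$ or of $G_k(x^k,\cdot)$
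3. set $\dot Y_{k+1}:=\dot Y_k\cup\{y^k\}$
4. choose $s_{k+1}\le s_k$ and $t_{k+1}\ge t_k$

The original algorithm uses $g$ in line 2. It may skip line 3 whenever $g(x^k,y^k)\le0$, and finitely often otherwise. Such omissions do not affect the proof of Theorem 1.

Krieg et al. (2022) show that a limit with $\varphi(x^*)<0$ is reached in finitely many steps. We therefore consider an active constraint, and we adopt their conditions on the limit.

**Assumption 1** The point $x^*\in X$ satisfies $\varphi(x^*)=0$, and $f$ is $L_f$-Lipschitz near $x^*$. There are $p\ge1$, $\beta,\gamma,r_0>0$ and a unit vector $v$ such that:

1. $x+\alpha v\in X$ and $\varphi(x+\alpha v)\le\varphi(x)-\beta\alpha$ for all $x\in X\cap\mathcal B(x^*,r_0)$ and $\alpha\in[0,r_0]$;
2. $\gamma\|x-x^*\|^p\le f(x)-f(x^*)$ for all $x\in M\cap\mathcal B(x^*,r_0)$.

The next lemma isolates the argument behind (2).

**Lemma 3** *Under Assumption 1, all $x\in X$ near $x^*$ satisfy*

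$$2^{1-p}\gamma\,\|x-x^*\|^p\le f(x)-f(x^*)+\frac{L_f+\gamma}{\beta}\,\varphi_+(x).$$

**Proof** Near $x^*$ we have $\alpha:=\varphi_+(x)/\beta\le\min\{1,r_0\}$, and $\tilde x:=x+\alpha v$ lies in $M\cap\mathcal B(x^*,r_0)$. Hence $\gamma\|\tilde x-x^*\|^p\le f(x)-f(x^*)+L_f\alpha$. Combine this with $2^{1-p}\|x-x^*\|^p\le\|\tilde x-x^*\|^p+\alpha$. □

### 3.1 Rate of convergence

The remaining hypotheses of (2) concern the iterates.

**Assumption 2** We have $|s_k|,t_k\to\infty$ and $x^k\to x^*$. There is $\rho>0$ such that each $x^k$ minimizes $f$ over the feasible points of $\mathrm P_k$ in $\mathcal B(x^k,\rho)$.

The violations need not decrease monotonically. We therefore use the computable residual $E_k:=e_k+\varphi_+(x^k)$, and denote by $\hat x^k$ an iterate with least residual among the $x^l$ with $k/2\le l\le k$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and put*

$$\kappa:=\begin{cases}(p-1)\min\{m,n-1\}&\text{if all }g_{ij}\text{ are tame},\\ \min\{pm,\ (p-1)(n-1)\}&\text{otherwise}.\end{cases}$$

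1. *There are $c>0$ and $\vartheta\in(0,1)$ such that, for all large $k$,*
$$\|\hat x^k-x^*\|^p+|f(\hat x^k)-f(x^*)|+\varphi_+(\hat x^k)\le c\,e_{\lceil k/2\rceil}+c\begin{cases}k^{-p/\kappa}&\text{if }\kappa>0,\\ \vartheta^k&\text{if }\kappa=0.\end{cases}\tag{4}$$
2. *Suppose that $e_k$ decays at least geometrically. As $\zeta\to0$, the total number of indices $k$ with $\|x^k-x^*\|>\zeta$ is $O(\zeta^{-\kappa})$ if $\kappa>0$, and $O(\ln(1/\zeta))$ if $\kappa=0$.*

**Proof** Iterates with violation about $\varepsilon$ lie in a ball of radius about $\varepsilon^{1/p}$, and they are separated from each other. We count them in three ways and sum over dyadic values of $\varepsilon$. Such counting of near-optimal points is familiar from Lipschitz global optimization; see Munos (2011).

1. *Localization.* For large $k$, the point $x^*+(e_k/\beta)v$ lies in $\mathcal B(x^k,\rho)$. It is feasible for $\mathrm P_k$ by Assumption 1 and Lemma 1. Thus $f(x^k)\le f(x^*)+L_fe_k/\beta$. With Lemma 3, we obtain $C_1\ge1$ and $k_0$ such that
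$$\|x^k-x^*\|^p+|f(x^k)-f(x^*)|\le C_1E_k\qquad(k\ge k_0).\tag{5}$$
Put $R=R(\varepsilon):=(3C_1\varepsilon)^{1/p}$. Choose $\varepsilon_0\in(0,1]$ with $2R(\varepsilon_0)\le r_0$ and $\mathcal B(x^*,R(\varepsilon_0))\subset\Omega$. Increase $k_0$ so that $\varphi(x^k)\le\varepsilon_0$ for $k\ge k_0$. For $0<\varepsilon\le\varepsilon_0$, define
$$I(\varepsilon):=\{k\ge k_0\mid\varepsilon<\varphi(x^k)\le2\varepsilon,\ e_k\le\varepsilon/8\}.$$
Then $\varepsilon\le R$, and $x^k\in\mathcal B(x^*,R)$ for all $k\in I(\varepsilon)$.

2. *Separation.* Either choice in line 2 gives $g(x^k,y^k)\ge\varphi(x^k)-2e_k$. For $k<l$ in $I(\varepsilon)$, the point $y^k$ belongs to $\dot Y_l$. Hence
$$g(x^l,y^k)\le\varepsilon/4,\qquad g(x^k,y^k)>3\varepsilon/4,\qquad g(x^l,y^l)>3\varepsilon/4.\tag{6}$$
In particular, both $\|x^k-x^l\|$ and $\|y^k-y^l\|$ exceed $\varepsilon/(2L)$.

3. *Counting in $Y$.* The separation of the $y^k$ gives $|I(\varepsilon)|\le C\varepsilon^{-m}$. In the tame case, (6) shows that each set of Lemma 2 contains at most one of these points. Then $|I(\varepsilon)|\le C(R/\varepsilon)^m$.

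4. *Counting in $X$.* Split the orthogonal projection of $\mathcal B(x^*,R)$ onto $v^\perp$ into at most $C(R/\varepsilon)^{n-1}$ cells of diameter at most $\varepsilon$. Let $x,x'$ be two iterates with indices in $I(\varepsilon)$ that project into the same cell. Order them so that $x'=x+\alpha v+w$ with $0\le\alpha\le2R$ and $\|w\|\le\varepsilon$. By Assumption 1,
$$0<\varphi(x')\le\varphi(x+\alpha v)+L\varepsilon\le(2+L)\varepsilon-\beta\alpha.$$
So the iterates over one cell form a set of diameter at most $C\varepsilon$. By Step 2, their number is bounded by a constant. Thus $|I(\varepsilon)|\le C(R/\varepsilon)^{n-1}$.

5. *Summation.* Since $R/\varepsilon=C\varepsilon^{-(p-1)/p}$, Steps 3 and 4 give $|I(\varepsilon)|\le C\varepsilon^{-\kappa/p}$. The set
$$J(\varepsilon):=\{k\ge k_0\mid\varphi(x^k)>\varepsilon,\ e_k\le\varepsilon/8\}$$
is covered by the sets $I(2^j\varepsilon)$ with $j\ge0$ and $2^j\varepsilon\le\varepsilon_0$. Hence
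$$|J(\varepsilon)|\le C_2\,\varepsilon^{-\kappa/p}\quad(\kappa>0),\qquad |J(\varepsilon)|\le C_2\big(1+\ln(1/\varepsilon)\big)\quad(\kappa=0).$$

To prove statement 1, let $k$ be large. If $\kappa>0$, take $\varepsilon:=8e_{\lceil k/2\rceil}+(2C_2/k)^{p/\kappa}$. If $\kappa=0$, take $\varepsilon:=8e_{\lceil k/2\rceil}+\exp(-k/(4C_2))$. In both cases $|J(\varepsilon)|\le k/2$. There are more than $k/2$ indices $l$ with $k/2\le l\le k$, and all of them satisfy $e_l\le\varepsilon/8$. One of them lies outside $J(\varepsilon)$ and therefore has $E_l\le2\varepsilon$. Now (4) follows from (5).

To prove statement 2, take $\varepsilon:=\zeta^p/(2C_1)$. If $k\ge k_0$ and $\|x^k-x^*\|>\zeta$, then $E_k>2\varepsilon$ by (5). So either $k\in J(\varepsilon)$ or $e_k>\varepsilon/8$. The latter holds for only $O(\ln(1/\zeta))$ indices. □

**Remark 1** Krieg et al. (2022) increase $|s_k|$ and $t_k$ by five percent per iteration. For this rule, (4) gives $\|\hat x^k-x^*\|=O(k^{-1/\kappa})$, and geometric convergence if $p=1$.

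For the shifted smoothing, the objective estimate holds for every late iterate. By Lemma 1, the feasible sets of the $\mathrm P_k$ decrease and contain $M$. Assumption 2 then gives $f(\hat x^k)\le f(x^k)\le f(x^*)$ for large $k$.

### 3.2 Stationary iterates

We now drop Assumption 2. Let $\hat N_X(x)$ be the regular normal cone, consisting of all $\xi$ with $\xi^T(x'-x)\le o(\|x'-x\|)$ for $x'\in X$. If $X$ is described by smooth inequalities, this cone contains all nonnegative combinations of active gradients. The following definition thus includes the usual KKT points.

**Definition 1** A feasible point $x$ of $\mathrm P(s,t,\dot Y)$ is *$(\eta,\Lambda)$-stationary* if there are $\xi\in\hat N_X(x)$ and $\lambda_y\ge0$, $y\in\dot Y$, with

$$\lambda_yG(x,y)=0,\qquad\sum_y\lambda_y\le\Lambda,\qquad\Big\|\nabla f(x)+\sum_y\lambda_y\nabla_xG(x,y)+\xi\Big\|\le\eta.$$

**Assumption 3** We have $N\ge2$. The data $X,Y,f,g_{ij}$ are tame, $f$ is $C^1$, and the $g_{ij}$ are $C^2$.

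**Theorem 2** *Let Assumptions 1 and 3 hold, and let $\Lambda>0$. There are $c,\rho_0>0$, independent of $s,t,\dot Y,\eta$, such that every $(\eta,\Lambda)$-stationary point $x\in\mathcal B(x^*,\rho_0)$ of $\mathrm P(s,t,\dot Y)$ satisfies*

$$\|x-x^*\|^p\le c\,\Big(e+\delta+\big(\eta+\sqrt{\omega\delta}\big)\|x-x^*\|\Big),\qquad\delta:=\delta^{s,t}(x).\tag{7}$$

*In particular, for $p>1$,*

$$\|x-x^*\|\le C\Big((e+\delta)^{1/p}+\big(\eta+\sqrt{\omega\delta}\big)^{1/(p-1)}\Big).\tag{8}$$

*For $p=1$, we have $\|x-x^*\|\le2c(e+\delta)$ whenever $\eta+\sqrt{\omega\delta}\le1/(2c)$.*

**Proof** The last two claims follow directly from (7). If (7) fails, it fails along a tame curve. We show that $f$ grows too slowly along this curve. Differentiating along a selected curve is the classical route to the inequality of Bochnak and Łojasiewicz (1971). Here the smoothing parameters and the discretization vary along the curve as well.

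1. *Removing the discretization.* For an $(\eta,\Lambda)$-stationary point, put $w:=\sum_y\lambda_y\nabla_xG(x,y)$. If $\lambda_y>0$, then $G(x,y)=0$. Lemma 1 and Taylor's formula therefore give
$$\begin{gathered}\|w\|\le\Lambda L,\qquad\|\nabla f(x)+w+\xi\|\le\eta,\\ w^T(x'-x)\le\Lambda\big(\delta^{s,t}(x')+L_2\,\omega\|x'-x\|^2\big)\quad\forall x'\in X.\end{gathered}\tag{9}$$
Let $T$ be the set of all $(x,s,t,\eta,w,\xi)$ that satisfy (9), with $x\in X\setminus\{x^*\}$, $s\le-1$, $t\ge1$ and $\xi\in\hat N_X(x)$. This set is tame. It suffices to prove (7) on $T$.

2. *Selecting a curve.* Write $\theta:=\|x-x^*\|$ and
$$F:=\theta^{-p}\big(e+\delta+(\eta+\sqrt{\omega\delta})\,\theta\big).$$
If no $c,\rho_0$ exist, there is a sequence in $T$ with $\theta\to0$ and $F\to0$. The values of $\theta$ on $T$ form a finite union of points and intervals, so they contain an interval $(0,\theta_0)$. The infimum of $F$ at fixed $\theta$ is a tame function of $\theta$. By monotonicity, it tends to $0$ as $\theta\to0$.

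   Select a tame curve in $T$, parametrized by $\theta$, on which $F$ exceeds this infimum by at most $\theta$. Along the curve,
$$e+\delta=o(\theta^p),\qquad\eta+\sqrt{\omega\delta}=o(\theta^{p-1}).\tag{10}$$
For small $\theta$, the curve is $C^2$. The function $\delta=\delta(\theta)$ is nondecreasing, because it is monotone, nonnegative and tends to $0$. Moreover, $1/\omega\le e/\ln2=o(\theta^p)$, so $1/\theta\le\omega$.

3. *Derivatives along the curve.* Let $\phi$ be tame with $\phi(\theta)\to0$, and let $q>0$. Then $\dot\phi/(q\theta^{q-1})$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, it equals the limit of $\phi/\theta^q$. We apply this to the components of $x-x^*$, then to those of $\theta\dot x$, and to the two nonnegative summands of $e$. This yields
$$\dot x=O(1),\qquad\ddot x=O(1/\theta),\qquad|\dot a|\ln N+|\dot b|\ln\bar q=o(\theta^{p-1}).\tag{11}$$

4. *The constraint term.* Fix a small $\theta$, let $0<h\le\theta/2$, and put $x':=x(\theta-h)$. By Lemma 1 and (11), uniformly in $h$,
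$$\delta^{s(\theta),t(\theta)}(x')\le\delta(\theta-h)+h\,o(\theta^{p-1})\le\delta(\theta)+h\,o(\theta^{p-1}).$$
Also $x'-x=-h\dot x+O(h^2/\theta)$ and $\|x'-x\|=O(h)$. Insert these estimates into (9), use $1/\theta\le\omega$, and divide by $h$:
$$-w^T\dot x\le C\,(\delta/h+\omega h)+o(\theta^{p-1}).$$
If $\delta>0$, choose $h=\sqrt{\delta/\omega}$, which is $o(\theta^p)$ and hence admissible. If $\delta=0$, let $h\to0$. In both cases (10) gives $-w^T\dot x\le o(\theta^{p-1})$.

5. *Using the order of the minimizer.* The curve lies in $X$ on both sides of $x(\theta)$, so $\xi^T\dot x=0$. Therefore
$$\frac{d}{d\theta}f(x(\theta))\le\eta\|\dot x\|-w^T\dot x\le o(\theta^{p-1}).$$
Integration gives $f(x(\theta))-f(x^*)\le o(\theta^p)$. In addition, $\varphi_+(x(\theta))\le e+\delta=o(\theta^p)$. This contradicts Lemma 3. □

**Remark 2** The multipliers are bounded under a condition of Mangasarian–Fromovitz type, similar to Remark 2 of Krieg et al. (2022). Suppose that $\nabla_xg_{ij}(x^*,y)^Tv<0$ whenever $y\in Y$ and

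$$g_{ij}(x^*,y)=\max_{j'}g_{ij'}(x^*,y)=g(x^*,y)=0.$$

The gradient of $G$ is a convex combination of the $\nabla g_{ij}$ (Appendix A). Along any sequence with $x\to x^*$, $y\to\bar y$, $|s|,t\to\infty$ and $G(x,y)=0$, the weights concentrate on the pairs $(i,j)$ that satisfy the displayed equalities at $\bar y$. By compactness, there is $\beta'>0$ with $\nabla_xG(x,y)^Tv\le-\beta'$ for all active $y$, provided that $x$ is near $x^*$ and $|s|,t$ are large. Since $\xi^Tv\le0$, it follows that $\sum_y\lambda_y\le(\|\nabla f(x)\|+\eta)/\beta'$.

Estimate (8) suggests sharpening the smoothing only after $\omega_k\delta_k$ has become small. This gives a rate without a radius of attraction. The restriction to $p>1$ below is harmless, since a minimizer of order one also has every higher order.

**Corollary 1** *Let Assumptions 1 and 3 hold with $p>1$. Run Algorithm 1 with $t_k=-s_k$, with $G_k$ in line 2, and with $(e_k^{1-1/p},\Lambda)$-stationary points $x^k$. Call $x^k$ accepted if*

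$$\omega_k\delta_k\le e_k^{2-2/p}.$$

*Double $s_k$ and $t_k$ after an accepted iterate, and keep them otherwise. Then infinitely many iterates are accepted. Whenever the last iterate $\bar x^k$ accepted before step $k$ lies in $\mathcal B(x^*,\rho_0)$, it satisfies*

$$\|\bar x^k-x^*\|\le C\,k^{-1/((2p-1)\min\{m,n\})}.$$

**Proof** The product $\omega_ke_k$ is constant. By (8), an accepted iterate $x^l\in\mathcal B(x^*,\rho_0)$ therefore satisfies $\|x^l-x^*\|\le Ce_l^{1/p}$.

Consider a stage with fixed $G,e,\omega$, and put $\bar\delta:=e^{2-2/p}/\omega$ and $A:=L_2\omega$. Two rejected indices $k<l$ of this stage satisfy $G(x^l,y^k)\le0$, $G(x^k,y^l)\le G(x^k,y^k)$ and $G(x^l,y^l)>\bar\delta$. Hence

$$\bar\delta<G(x^k,y^k)+G(x^l,y^l)-G(x^l,y^k)-G(x^k,y^l).\tag{12}$$

Write $d^k:=\nabla_xG(x^k,y^k)$, $\Delta x:=x^l-x^k$ and $\Delta d:=d^l-d^k$. Taylor's formula at $x^k$ and at $x^l$ bounds the right-hand side of (12) by

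$$\Delta x^T(\Delta d+A\Delta x)\le\frac A4\,\|2\Delta x+\Delta d/A\|^2.$$

This is the change of variables of Minty (1962). The points $2x^k+d^k/A$ lie in a fixed bounded subset of $\mathbb R^n$, and their mutual distances exceed $2\sqrt{\bar\delta/A}=c\,e^{2-1/p}$. Since (12) is symmetric in $x$ and $y$, the same argument applies in $\mathbb R^m$.

The stage thus has at most $Ce^{-(2-1/p)\min\{m,n\}}$ steps. Summing over the stages gives $k\le Ce_k^{-(2-1/p)\min\{m,n\}}$. The claim follows because $\bar x^k$ was computed with smoothing error $2e_k$. □

## 4 Worst-case examples

In this section, $Y=[-1,1]^m$ and $x=(u,z)\in X=U\times[-1,1]$, where $U\subset\mathbb R^{n-1}$ is compact and contains $0$. To every $g_{ij}$ we tacitly add the semialgebraic $C^2$ function $\sum_l\max\{|y_l|-1,0\}^3$. It vanishes on $Y$ and makes the sets $P_i(x)$ compact.

### 4.1 Optimality of the exponents

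The following lower bounds hold for every discretization, however it is chosen.

**Proposition 1** *Let $n\ge2$ and $m\ge1$. In each case below, there is a CSCP whose unique global solution $x^*$ satisfies Assumption 1, and for which the following holds. If $1\le|\dot Y|\le K$, then every global solution $x$ of $\mathrm P(s,t,\dot Y)$ satisfies*

$$\|x-x^*\|^p+2e\ge r(K)^p.\tag{13}$$

1. *$p>1$, the data are tame, and $r(K)=c\,K^{-1/((p-1)\min\{m,n-1\})}$.*
2. *$p>1$ and $r(K)=c\,K^{-1/\kappa'}$, for any prescribed $0<\kappa'<\min\{pm,(p-1)(n-1)\}$.*
3. *$p=1$, the data are tame, and $r(K)=4^{-K}$.*

**Proof** We take $f=z$ and $g=H(u,y)-z$, where $H$ has two properties.

- (H1) On $U\times Y$ we have $H\ge-\|u\|^p$. Moreover, $\max_YH(u,\cdot)\ge\|u\|^p$, with equality at $u=0$.
- (H2) If $|\dot Y|\le K$, there is $u\in U$ with $\|u\|\ge r(K)$ and $H(u,y)=-\|u\|^p$ for all $y\in\dot Y$. Here $r(K)\le1$.

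By (H1), feasible points satisfy $z\ge\max\{\|u\|,z\}^p\ge2^{-p/2}\|x\|^p$. So $x^*=0$ is the unique global solution, and Assumption 1 holds with $v=(0,1)$ and $\beta=1$.

Let $r=r(K)$. If $e>r^p$, then (13) is trivial. Otherwise, the point $(u,e-r^p)$ with $u$ from (H2) is feasible for $\mathrm P(s,t,\dot Y)$ by Lemma 1. A global solution $(u',z')$ thus has $z'\le e-r^p$. Its feasibility and (H1) give $-\|u'\|^p-z'\le e$. Together these inequalities prove (13). It remains to construct $H$.

*First case.* Let $D:=\min\{m,n-1\}$, $U:=[0,1]^D\times\{0\}^{n-1-D}$, and

$$H(u,y):=\min_{l\le D,\ \pm}\ \max\big\{\|u\|^p\pm(u_l-y_l),\ -\|u\|^p\big\}.$$

This equals $\max\{\|u\|^p-\max_{l\le D}|u_l-y_l|,\,-\|u\|^p\}$, so (H1) holds. Put

$$A:=(2\sqrt D)^p,\qquad r:=(8AK^{1/D})^{-1/(p-1)}\le\tfrac12,\qquad h:=\frac{r}{4K^{1/D}}=2Ar^p.$$

By volume, $K$ cubes of side $2h$ cannot cover $[r,2r]^D$. So some $u\in[r,2r]^D\times\{0\}^{n-1-D}$ satisfies $\max_{l\le D}|u_l-y_l|\ge h\ge2\|u\|^p$ for all $y\in\dot Y$. This is (H2).

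*Second case.* Put $d:=n-1$ and $w_j:=2^{-j(1+\kappa'/d)}$. Choose $j_0\ge1$ with $w_j\le2^{-j}/8$ for $j\ge j_0$, and let $U:=\mathcal B(0,2^{-j_0})$. Cover each shell

$$A_j:=\{u\mid2^{-j-1}\le\|u\|\le2^{-j}\},\qquad j\ge j_0,$$

by $K_j\le C2^{j\kappa'}$ balls of radius $w_j$ with centers $u_{j\iota}\in A_j$. In $Y$, choose disjoint cubes with sides $j^{-2}$. In the $j$th cube, place $K_j$ disjoint balls with centers $y_{j\iota}$ and radius $2w'_j$, where $w'_j:=c\,j^{-2}2^{-j\kappa'/m}$.

In either space, let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define

$$S(u,y):=\sum_{j\ge j_0}\sum_{\iota=1}^{K_j}2^{-jp}\,\chi\Big(\frac{u-u_{j\iota}}{w_j}\Big)\chi\Big(\frac{y-y_{j\iota}}{w'_j}\Big),\qquad H:=2S-\|u\|^p.$$

The summands have disjoint supports. At level $j$, their $C^1$ norms are $O(2^{-jp}/w_j+2^{-jp}/w'_j)$, which tends to $0$ by the choice of $\kappa'$. Hence $H$ is $C^1$, and we take $N=q_1=1$.

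The summands of level $j$ vanish unless $2^{-j}/4\le\|u\|\le5\cdot2^{-j}/4$. In particular, $S(0,\cdot)=0$. For $u\in A_j$, some $\iota$ gives $S(u,y_{j\iota})=2^{-jp}\ge\|u\|^p$. Thus (H1) holds.

For fixed $y$, the support of $S(\cdot,y)$ lies in a single ball $\mathcal B(u_{i\iota},2w_i)$. This ball meets $A_j$ only if $|i-j|\le2$, so it covers at most a fraction $C2^{-j\kappa'}$ of the volume of $A_j$. Take the least $j\ge j_0$ with $CK2^{-j\kappa'}<1$. Then some $u\in A_j$ has $S(u,y)=0$ for all $y\in\dot Y$, and $\|u\|\ge2^{-j-1}\ge cK^{-1/\kappa'}$. This is (H2).

*Third case.* Let $U:=[0,1]\times\{0\}^{n-2}$ and

$$H(u,y):=\min_\pm\max\{u_1\pm4(u_1-y_1),\,-u_1\}.$$

Property (H1) is clear. The $K+1$ intervals $(u_1/2,\,3u_1/2)$ with $u_1=4^{-j}$, $j=0,\dots,K$, are disjoint. One of them contains the first coordinate of no point of $\dot Y$. Its midpoint gives (H2). □

Run Algorithm 1 on these instances with global solutions, with $g$ in line 2, and with $e_k\le5^{-k}$. By Theorems 1 and 2 of Krieg et al. (2022), every accumulation point is a global solution of (1). Hence $x^k\to x^*$, and Assumption 2 holds. By (13), every late iterate satisfies

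$$\|x^k-x^*\|\ge\tfrac12\,r\big(|\dot Y_0|+k\big).$$

Neither exponent in Theorem 1 can therefore be decreased, and for $p=1$ the convergence need not be faster than geometric.

### 4.2 The effect of a shrinking radius of attraction

The next example shows that the term $\sqrt{\omega\delta}$ in Theorem 2 is needed, even if all iterates are strict local minimizers.

**Example 1** Let $p>1$, $n=2$, $m=1$, $U=[0,1]$, and

$$f=z+\frac{|u|^p}{4p},\qquad g=\min\{u-y-z,\ y-u-z\}.$$

Then $\varphi=-z$, and Assumptions 1 and 3 hold at $x^*=0$. The double entropic smoothing is

$$G=-|s|^{-1}\ln\cosh\big(|s|(u-y)\big)-z.$$

Either choice in line 2 gives $y^k=u^k$.

Let $\bar u-h$ and $\bar u+h$ be neighboring points of $\dot Y\subset[0,1]$. Near $\bar u$, the discretized constraints reduce to

$$z\ge-|s|^{-1}\ln\cosh\big(|s|(h-|u-\bar u|)\big).$$

The right-hand side has a convex kink at $\bar u$, with slopes $\pm\tanh(|s|h)$. If $\tanh(|s|h)>\bar u^{p-1}/4$, the boundary point over $\bar u$ is a strict local minimizer and is $(0,1)$-stationary. Its discretization error satisfies $\delta=-z\le\min\{h,|s|h^2/2\}$. Choosing it as the iterate bisects the interval.

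Start from $\dot Y_0=\{0,1\}$ and proceed in stages $j=1,2,\dots$. In stage $j$, use $|s|=t=2^{j^2}$ and put $\ell_j:=2^{-(j-1)(p-1)}$. First bisect $[0,2^{1-j}]$. Then keep bisecting the interval immediately to the right of $2^{-j}$, as long as its half-length satisfies $|s|h\ge\ell_j$. In each of these steps,

$$\tanh(|s|h)\ge\ell_j/2>\bar u^{p-1}/4.$$

We obtain a run of Algorithm 1 that consists of strict local minimizers and converges to $x^*$.

The last iterate of stage $j$ has $|s|h<2\ell_j$. It therefore satisfies

$$\|x^k-x^*\|\ge2^{-j},\qquad e_k+\delta_k\le3\cdot2^{-j^2},\qquad\sqrt{\omega_k\delta_k}\le2\ell_j\le2^p\|x^k-x^*\|^{p-1}.$$

So no positive power of $e_k+\delta_k$ bounds the distance. Along this subsequence, the second term of (8) is attained up to a constant factor.

## 5 Conclusion

Under the hypotheses of Krieg et al. (2022), adaptive discretization with entropic smoothing has an explicit rate in the iteration number, and we have determined its worst-case exponent. With geometric smoothing updates, the best recent iterate converges geometrically to a minimizer of order one. For order two, tame constraint functions and $m<n$, its error is $O(k^{-1/m})$ instead of $O(k^{-1/(2m)})$. For tame problems with $C^2$ constraint functions, the common radius of attraction can be replaced locally by bounded multipliers and a test on $\omega_k\delta_k$.

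All iteration bounds assume that the lower level problem is solved globally. The distance estimates of Theorem 1 concern the best recent iterate and the total number of inaccurate iterates, not each single iterate. We do not claim that the exponent in Corollary 1 is optimal, and the best rate for stationary iterates remains open.

## A Properties of the smoothing functions

**Proof of Lemma 1** Define probability vectors $(\mu_i)_i$ and $(\mu_{ij})_j$ by $\mu_i\propto\exp(sg_i^t)$ and $\mu_{ij}\propto\exp(tg_{ij})$. Then

$$\nabla G=\sum_{i,j}\mu_i\mu_{ij}\nabla g_{ij},\qquad\|\nabla\mu_i\|\le2L|s|\mu_i,\qquad\|\nabla\mu_{ij}\|\le2Lt\mu_{ij}.$$

Since $\omega\ge2$, this proves statement 3.

Let $\operatorname{Ent}$ denote Shannon entropy. Differentiation with respect to the parameters gives

$$\frac{\partial g^{s,t}}{\partial a}=\ln N-\operatorname{Ent}\big((\mu_i)_i\big)\in[0,\ln N],\qquad\frac{\partial g^{s,t}}{\partial b}=\sum_i\mu_i\operatorname{Ent}\big((\mu_{ij})_j\big)\in[0,\ln\bar q].$$

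Subtracting $e$ moves these intervals to $[-\ln N,0]$ and $[-\ln\bar q,0]$. This proves statement 2.

Finally, $g^{s,t}\to g$ as $(a,b)\to0$. Integrating the parameter derivatives gives $0\le g^{s,t}-g\le e$, which is Lemma 2 of Krieg et al. (2022). Statement 1 follows. □
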